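# Sequential Controllability of Boolean Networks Is Undecidable under an Unknown Constant Clock Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean control network is steered by a master system, which applies one control after another. Deciding whether some sequence of controls leads to a target is PSPACE-complete, under the tacit assumption that the master knows how many steps the network makes under each control. We ask how much error in this knowledge can be tolerated. In our model the network is synchronous, runs at a constant rate known only to lie in an interval, and has an unknown phase. The master follows a finite timetable without feedback. We prove that controllability is then undecidable for every fixed interval of positive length, however narrow, even with a single knock-out control. We also determine which tolerances occur: a real number greater than 1 is the critical ratio between the fastest and the slowest rate for some network if and only if it is left-computable. If every control must act for at least one step, the best fraction of rates that can be served cannot be approximated within any fixed error below 1/2. In contrast, for integer timetables and a rate that may *vary* in a fixed rational interval $[1,\rho]$ with $\rho>1$, the problem is EXPSPACE-complete.

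## 1 Introduction

Boolean control networks (BCN) model regulatory networks in which some genes can be frozen from the outside [6]. Sequential controllability asks for a succession of such interventions leading to a target state. Pardo, Ivanov and Delaplace [15] called this problem CoFaSe and proved it PSPACE-hard. Alhazov, Ferrari-Dominguez, Freund, Glade and Ivanov [2] made the master system emitting the controls explicit, as a Boolean P system composed with the network, and proved PSPACE-completeness.

Remark 2 of [2] points out that the master and the network may live on different time scales. In the composed system, however, they advance in lockstep, so the master can hold a control for exactly as many network steps as it likes. A treatment is prescribed in hours, and it is given to cells which do not all run at the same speed. It is therefore natural to ask how precisely the ratio of the two time scales must be known.

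Suppose that one timetable must work for all constant rates in an interval $\Lambda\subset(0,\infty)$ and for all phases. We prove the following for synchronous networks.

1. For every fixed $\Lambda$ with distinct rational endpoints, the existence of such a timetable is RE-complete (Theorem 1).
2. If every control must act for at least one step, it is undecidable even to distinguish instances where all rates can be served from instances where at most a given positive fraction can (Theorem 2).
3. Call *tolerance* the supremum of the $\rho$ for which $[1,\rho]$ can be served. The finite tolerances greater than 1 are exactly the left-computable reals greater than 1 (Theorem 3). In particular, for one fixed network it is undecidable whether a given rational $\rho$ is tolerated.

All three results need only one knock-out control. The first and the third hold whether the master switches at integer times or at arbitrary real times, and also when each variable has at most two regulators.

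The closest earlier result we know of is due to Akshay, Bollig, Gastin, Mukund and Narayan Kumar [1]. They prove it undecidable whether a timed automaton with independently evolving clocks accepts some word under all evolutions of its local times. Their automata test and reset real-valued clocks, and the rates may vary. Our system is a deterministic finite automaton, and the adversary chooses just two numbers, once. Cassez, Henzinger and Raskin [8] ask whether *some* sampling rate admits a controller for a timed automaton. Steering many systems with one input is the subject of ensemble control [13] for continuous systems, and of population control [5] for automata moving in lockstep under feedback.

Several ingredients have precedents. Encoding counters by durations is classical [3], as is rescaling the encoding at every step [7]. Comparing long blocks with finite memory goes back to Freivalds' randomized test [11] and its use in gap theorems [9]. Our test is closer to the rotation test of Ambainis and Watrous [4]. The form of Theorem 3 is inspired by the characterization of the entropies of multidimensional shifts of finite type [12].

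Section 2 fixes the notation, and Section 3 introduces schedules, clocks and populations. Section 4 shows that a population of networks can check the run of a counter machine. Section 5 derives the three results above. Section 6 treats two decidable variants, and Section 7 discusses what remains open.

## 2 Preliminaries

We recall here the facts we need about counter machines and BCN. The Lebesgue measure of $G\subseteq\mathbb R$ is written $|G|$. The truth value of a condition $\chi$ is written $[\chi]\in\{0,1\}$.

### 2.1 Counter Machines and Left-Computable Reals

A *two-counter machine* $\mathcal M$ has a finite set of states $Q$, an initial state $q_0$, and a function
$$\delta:Q\times\{0,1\}^2\to Q\times\{-1,0,1\}^2$$
which never decrements a counter reported to be zero. Its run starts with $c_0^1=c_0^2=0$ and continues by
$$(q_{i+1},e_i^1,e_i^2)=\delta(q_i,[c_i^1>0],[c_i^2>0]),\qquad c_{i+1}^k=c_i^k+e_i^k .$$
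The machine *halts* if its run visits a designated state $q_h$.

We use two consequences of Minsky's simulation of Turing machines [14]. First, halting is RE-complete. Second, if some states are labelled with output letters, then every computable infinite word over a finite alphabet is printed by the run of some machine.

A real $r$ is *left-computable* if $\{q\in\mathbb Q\mid q<r\}$ is recursively enumerable. For some $r>1$ this set is enumerable but undecidable [17].

### 2.2 Boolean Control Networks

Let $X$ be a finite set of variables and $U$ a finite set of control inputs. Put $S_X=\{0,1\}^X$ and $S_U=\{0,1\}^U$. A BCN is a map $F_U:S_U\to(S_X\to S_X)$, and the elements of $S_U$ are its *controls*. As in CoFaSe, all updates are synchronous.

An *instance* is a triple $I=(F_U,s,S_\omega)$, with a starting state $s$ and a set of target states $S_\omega$. The update functions and $S_\omega$ are given by propositional formulae. The language of $I$ is
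$$L(I)=\{\mu_1\cdots\mu_n\in S_U^*\mid F_U(\mu_n)\circ\dots\circ F_U(\mu_1)(s)\in S_\omega\}.$$

In a *knock-out instance*, $U=\{u\}$, and $u$ occurs only in the update function $1\wedge u$ of one variable $x$. The only possible intervention is thus to freeze $x$ to 0.

**Lemma 1.** *Let $L\subseteq\{0,1\}^*$ be a regular language such that $0w\in L\iff w\in L$. From an automaton for $L$ one can compute a knock-out instance $I$ with $L(I)=L$.*

*Proof.* Take a deterministic automaton for $L$ with transition function $\Delta$, initial state $z_0$ and accepting set $Z_f$. Encode its states by a vector $z$ of variables, treating unused codes as rejecting sinks. Update by $(z,x)\leftarrow(\Delta(z,x),u)$, start from $(z_0,0)$, and take $\Delta(z,x)\in Z_f$ as the target. After the controls $w$ we have $\Delta(z,x)=\Delta(z_0,0w)$. ∎

## 3 Schedules and Clocks

In this section we separate the time of the master from the time of the network, and study what networks with different clocks can agree on.

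### 3.1 Formalism

A *schedule* is a finite sequence $\sigma=((\mu_1,d_1),\dots,(\mu_n,d_n))$ of controls with real durations $d_i>0$. It is an *integer schedule* if all $d_i$ are integers. Put $t_i=d_1+\dots+d_i$, with $t_0=0$, and let $\sigma(t)=\mu_i$ for $t\in(t_{i-1},t_i]$.

A *clock* is a pair $(\lambda,\varphi)$ of a rate $\lambda>0$ and a phase $\varphi\in[0,1)$. Its *ticks* are the reals $t$ with $\lambda t+\varphi\in\mathbb Z$. The clock *reads* the word formed by the values $\sigma(t)$ at its ticks in $(0,t_n]$. The number of steps made under the $i$-th control is therefore
$$\lfloor\lambda t_i+\varphi\rfloor-\lfloor\lambda t_{i-1}+\varphi\rfloor .$$
This number is at least $\lfloor\lambda d_i\rfloor$ and differs from $\lambda d_i$ by less than 1.

The clock *succeeds* if the word it reads belongs to $L(I)$. A schedule *solves $I$ on* a set of rates $\Lambda$ if every clock with rate in $\Lambda$ succeeds. The problem SKEW-CONTROL$(\Lambda)$ asks, given $I$, whether such a schedule exists. With $\Lambda=\{1\}$ and integer schedules, it is CoFaSe with one starting state.

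Multiplying all durations by a constant has the same effect as multiplying all rates by it. For real schedules, only the ratio of the endpoints of an interval therefore matters. We define the *tolerance* of $I$ as
$$\operatorname{tol}(I)=\sup\big(\{1\}\cup\{\rho\ge1\mid I\text{ is solvable on }[1,\rho]\}\big).$$

*Example 1.* Let $U=\emptyset$, and suppose that the trajectory from $s$ is in $S_\omega$ exactly after $k,k+1,\dots,l$ steps, where $1\le k\le l$. A schedule of total duration $T$ solves $I$ on $[1,\rho]$ if and only if $k\le T$ and $\rho T\le l$. Hence $\operatorname{tol}(I)=l/k$. ∎

**Lemma 2.** *The pairs $(I,\Lambda)$ such that $\Lambda$ is a closed interval with positive rational endpoints and $I$ is solvable on $\Lambda$ are recursively enumerable. The same holds for integer schedules.*

*Proof.* Fix the controls $\mu_1,\dots,\mu_n$ and an integer bound on $t_n$. The integers $\lfloor\lambda t_i+\varphi\rfloor$ then have finitely many possible values, and they determine the word read. So the existence of suitable durations is a first-order sentence over the ordered field of reals, and such sentences are decidable [18]. It remains to enumerate the controls and the bound. For integer schedules, enumerate the durations as well. ∎

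For the same reason, the rates at which some phase succeeds under a given schedule form a finite union of intervals and points.

### 3.2 Populations

From now on, and until Section 6, $U=\{u\}$. Fix an integer $P\ge1$ and a rational $\eta\in(0,1)$. In Sections 3.2 and 4, $\Lambda=[\lambda_0,\lambda_1]$ is any interval with
$$\Lambda\subseteq[1/P,P],\qquad|\Lambda|\ge1/P. \tag{1}$$
We use the following integers, which depend only on $P$ and $\eta$:
$$d=2P,\qquad H=P^2+1,\qquad E=2P^2+4,\qquad K=\lceil4(E+4H)/\eta\rceil,$$
$$C=KP,\qquad B=2CP+H+1,\qquad A=B+3CP+2H.$$

A *pulse* of a binary word is a maximal block of 1s. A word $w$ is *clean* if $0w0$ contains neither $010$ nor $101$.

Fix a schedule. A *population* is a measurable set $G\subseteq\Lambda$ together with one clock of rate $\lambda$ for each $\lambda\in G$. We write $w_\lambda$ for the word read by that clock. The population is:

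- *large* if $|G|>\eta|\Lambda|$;
- *coherent* if there are reals $p_1,\dots,p_m$, called *nominal durations*, such that every $w_\lambda$ has exactly $m$ pulses, and its $i$-th pulse has length within $H$ of $\lambda p_i$.

Coherence is not automatic, since a master which switches quickly can show unrelated words to different clocks. The next lemma gives two situations in which it holds.

**Lemma 3.**

1. *If all durations of $\sigma$ are at least $1/\lambda_0$, then every population is coherent.*
2. *If every clock with rate in $\Lambda$ reads a clean word, then there is a coherent population with $G=\Lambda$.*

*Proof.* *(1)* Every control is read at least once. The pulses therefore correspond to the maximal intervals on which $\sigma(t)=1$, and we take the lengths of these intervals as the $p_i$.

*(2)* Set $\sigma(t)=0$ outside $(0,t_n]$. Along the ticks of any clock with rate in $\Lambda$, the two-way infinite sequence of values of $\sigma$ then avoids $010$ and $101$.

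Call $t$ *generic* if it is not a rational linear combination of $t_1,\dots,t_n$. All but countably many reals are generic. For generic $t$ and $\lambda\in\Lambda$, let $\kappa(t,\lambda)$ be the number of changes of value in the sequence
$$\sigma(t),\ \sigma(t-1/\lambda),\ \sigma(t-2/\lambda),\ \dots \tag{2}$$

*The count does not depend on the rate.* The terms of (2) with index $j>Pt$ vanish for all $\lambda\in\Lambda$, so only finitely many terms matter. For a given $\lambda$, at most one of the points $t-j/\lambda$ belongs to $\{t_0,\dots,t_n\}$. Indeed, $t-j/\lambda=t_a$ and $t-j'/\lambda=t_b$ imply $(j'-j)t=j't_a-jt_b$, which forces $j=j'$. Moreover, this point is not $t$ itself.

A small enough change of $\lambda$ within $\Lambda$ therefore alters at most one term of (2), and not the first one. If a term is altered, its two neighbours have different values, since otherwise one of the two sequences would contain $010$ or $101$. The number of changes is thus preserved. So $\kappa(t,\cdot)$ is locally constant, hence constant on $\Lambda$, and we write $\kappa(t)$ for its value.

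*The count is almost monotone.* Suppose that $t'-t\ge P$. By (1), some $\lambda\in\Lambda$ makes $\lambda(t'-t)$ an integer, so one clock ticks at both $t$ and $t'$. For generic points this gives
$$t'-t\ge P\implies\kappa(t)\le\kappa(t'), \tag{3}$$
with equality of the two counts if $t>t_n$. Comparing any two points after $t_n$ with a much later third point shows that $\kappa$ has a constant value after $t_n$. This value is even, say $2m$. Before time 0 we have $\kappa=0$.

For $1\le k\le2m$, let $T_k$ be the infimum of the generic $t$ with $\kappa(t)\ge k$. Then $\kappa(t)<k$ for $t<T_k$, and by (3), $\kappa(t)\ge k$ for $t>T_k+P$.

*The population.* For each $\lambda\in\Lambda$, choose a phase for which all ticks are generic. This excludes only countably many phases. Along these ticks, $\kappa$ counts the changes seen so far, so $w_\lambda$ has $m$ pulses. The first tick $\tau_k$ with $\kappa\ge k$ lies in $[T_k,\,T_k+P+1/\lambda]$. The $i$-th pulse has length $\lambda(\tau_{2i}-\tau_{2i-1})$, which is within $\lambda P+1\le H$ of $\lambda(T_{2i}-T_{2i-1})$. Take $p_i=T_{2i}-T_{2i-1}$. ∎

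A *test* is a linear form $\ell$ in the pulse lengths, with integer coefficients whose absolute values sum to at most 4. A word *passes* the test if the value of $\ell$ is within $E$ of a multiple of $K$. A single network learns very little from such a test, but a large population learns an approximate equality.

**Lemma 4.** *If all words of a large coherent population pass the test $\ell$, then $|\ell(p_1,\dots,p_m)|\le C$.*

*Proof.* Let $y=\ell(p_1,\dots,p_m)$, and suppose that $|y|>C$. By coherence, $\lambda y$ is within $E+4H$ of $K\mathbb Z$ for all $\lambda\in G$. The set of real $\lambda$ with this property has period $K/|y|<1/P\le|\Lambda|$, and it occupies a fraction $2(E+4H)/K\le\eta/2$ of each period. The interval $\Lambda$ is covered by whole periods of total length at most $2|\Lambda|$. Hence $|G|\le\eta|\Lambda|$, a contradiction. ∎

## 4 Populations Check Counter Machines

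Lemma 4 leaves an error of up to $C$, and over a long computation such errors could accumulate. To prevent this, we represent each counter as the ratio of a pulse to a reference pulse, and halve the reference at every step. Old errors are then halved as well.

*Construction.* Let $\mathcal M$ be a two-counter machine. Consider a word with $4(N+1)$ pulses, where $N\ge0$. Group them into *rounds* $i=0,\dots,N$, and denote the four lengths in round $i$ by
$$a_i,\quad b_i^1,\quad b_i^2,\quad g_i .$$
The first pulse is the reference, and the next two carry the counters. The fourth is reserved for Section 5.2. The *apparent run* of the word is defined by $\hat q_0=q_0$ and
$$(\hat q_{i+1},\hat e_i^1,\hat e_i^2)=\delta(\hat q_i,[b_i^1\ge B],[b_i^2\ge B]).$$
Let $L_{\mathcal M}$ consist of the clean words of this form which have $a_i\ge A$ for all $i\le N$ and pass the tests
$$b_0^k,\qquad a_i-2a_{i+1},\qquad b_i^k+\hat e_i^ka_i-2b_{i+1}^k\qquad(0\le i<N,\ k=1,2). \tag{4}$$

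The language $L_{\mathcal M}$ is effectively regular. An automaton only needs to store the last two letters, the position in the round, the apparent state, and the pulse lengths of the current and previous rounds, both modulo $K$ and truncated at $A$. Leading zeros do not affect membership.

We first show that the true run can be presented to all clocks at once.

**Lemma 5.** *Let $N\ge0$, and let $\gamma_0,\dots,\gamma_N\ge d$ be integers. There is an integer schedule, with all durations at least $d$, whose fourth pulse in round $i$ has duration $\gamma_i$, and under which every clock with rate in $[1/P,P]$ reads a word of $L_{\mathcal M}$ with $N+1$ rounds and with $\hat q_i=q_i$ for all $i\le N$.*

*Proof.* In round $i$, apply the control 1 for the four durations
$$\alpha_i=2^{N-i}AP,\qquad c_i^1\alpha_i+d,\qquad c_i^2\alpha_i+d,\qquad\gamma_i,$$
each followed by the control 0 for duration $d$. Every control is read at least twice, so the word is clean. Moreover, $a_i\ge\lfloor\lambda\alpha_i\rfloor\ge A$.

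If $c_i^k=0$, then $b_i^k\le Pd+1<B$. Otherwise $b_i^k\ge A\ge B$. By induction, the apparent run is the true run.

On the durations, the three forms in (4) take the values $d$, $0$ and $-d$. On the pulse lengths, their absolute values are therefore at most $Pd+4=E$. ∎

Conversely, no other run can be presented to a large coherent population.

**Lemma 6.** *If all words of a large coherent population belong to $L_{\mathcal M}$, then they have the same number $N+1$ of rounds, and each satisfies $\hat q_i=q_i$ for all $i\le N$.*

*Proof.* The number of rounds is the same by coherence. Let $\alpha_i$ and $\beta_i^k$ be the nominal durations corresponding to $a_i$ and $b_i^k$. The argument is identical for the two counters, so we drop $k$. We prove by induction on $i$ that all words satisfy $\hat q_i=q_i$, and that
$$y_i:=\beta_i-c_i\alpha_i\quad\text{satisfies}\quad|y_i|\le C(c_i+2). \tag{5}$$
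For $i=0$, apply Lemma 4 to the test $b_0$. Now assume the claim for some $i<N$.

*All zero tests are correct.* Take any $\lambda\in G$. From $\lambda\alpha_i\ge A-H\ge3CP$ we get $\alpha_i\ge3C$.

If $c_i=0$, then $|\beta_i|\le2C$, and so $b_i\le2CP+H<B$.

If $c_i\ge1$, then (5) gives $\beta_i\ge c_i(\alpha_i-3C)\ge\alpha_i-3C$, and so
$$b_i\ge\lambda\alpha_i-3CP-H\ge a_i-3CP-2H\ge B.$$
Thus every word has $\hat q_{i+1}=q_{i+1}$ and $\hat e_i=e_i$.

*The error stays bounded.* All words consequently undergo the *same* tests (4) at this step. By Lemma 4, the numbers
$$\xi=\alpha_i-2\alpha_{i+1},\qquad\zeta=\beta_i+e_i\alpha_i-2\beta_{i+1}$$
have absolute value at most $C$. Using $c_{i+1}=c_i+e_i$, we find
$$2y_{i+1}=y_i-\zeta+c_{i+1}\xi .$$
Since $c_i\le c_{i+1}+1$, it follows that
$$2|y_{i+1}|\le C(c_i+3+c_{i+1})\le2C(c_{i+1}+2).$$
This is (5) for $i+1$. ∎

## 5 Complexity of Control under Clock Skew

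We now combine these lemmas, first for a fixed interval of rates and then for a fixed network.

### 5.1 SKEW-CONTROL Is RE-complete

Given $\mathcal M$, let $I_{\mathcal M}$ be the knock-out instance which Lemma 1 associates with the language of words in $L_{\mathcal M}$ satisfying $\hat q_N=q_h$.

**Theorem 1.** *Let $\Lambda=[\lambda_0,\lambda_1]$, with rationals $0<\lambda_0<\lambda_1$. Then SKEW-CONTROL$(\Lambda)$ is RE-complete, both for real and for integer schedules. Hardness holds for knock-out instances.*

*Proof.* Membership is Lemma 2. For hardness, choose $P$ satisfying (1), and take $\eta=1/2$.

If $\mathcal M$ halts, Lemma 5 gives an integer schedule solving $I_{\mathcal M}$ on $\Lambda$.

Conversely, suppose that some real schedule solves $I_{\mathcal M}$ on $\Lambda$. All words read are clean, so Lemma 3(2) gives a large coherent population. By Lemma 6, $q_N=\hat q_N=q_h$, and $\mathcal M$ halts. ∎

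One could hope to regain decidability by giving up on some of the cells. The next theorem rules this out for schedules in which every control acts at least once, as is the convention in [2, Remark 2]. Call a schedule *slow* if all its durations are at least $1/\lambda_0$.

**Theorem 2.** *Let $\Lambda$ be as in Theorem 1, and let $\eta\in(0,1)$ be rational. From $\mathcal M$ one can compute a knock-out instance with the following properties.*

1. *If $\mathcal M$ halts, a slow integer schedule solves it on $\Lambda$.*
2. *Otherwise, under every slow schedule, the rates in $\Lambda$ at which at least one phase succeeds have measure at most $\eta|\Lambda|$.*

*Consequently, for any fixed distribution of clocks whose rate has a density on $\Lambda$, the supremum of the success probability over slow schedules cannot be computed within any fixed error smaller than $1/2$.*

*Proof.* Choose $P$ satisfying (1), and build $I_{\mathcal M}$ with the given $\eta$. The first property follows from Lemma 5, since $d\ge1/\lambda_0$.

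For the second, choose a successful phase for each rate that has one. The resulting population is coherent by Lemma 3(1). If it were large, Lemma 6 would show that $\mathcal M$ halts.

Finally, let $\varepsilon>0$. By absolute continuity, there is an $\eta$ such that every set of rates of measure at most $\eta|\Lambda|$ has probability at most $\varepsilon$. The supremum is then 1 if $\mathcal M$ halts, and at most $\varepsilon$ otherwise. An approximation with error less than $(1-\varepsilon)/2$ would decide halting. ∎

### 5.2 Tolerances Are the Left-Computable Reals

Example 1 produces rational tolerances. To obtain the others, we use the fourth pulses to reveal to each network the binary digits of its own rate. The network compares them with a number printed by the machine.

**Theorem 3.** *For a real $r>1$, the following are equivalent.*

1. *$r$ is the tolerance of some instance.*
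2. *$r$ is left-computable.*
3. *Some knock-out instance is solved by an integer schedule on $[1,\rho]$ whenever $1\le\rho<r$, and by no real schedule on $[1,r]$.*

*Proof.* Statement 3 implies statement 1 by definition. For a rational $q\ge1$, we have $q<\operatorname{tol}(I)$ exactly when $I$ is solvable on $[1,\rho]$ for some rational $\rho>q$. Hence statement 1 implies statement 2 by Lemma 2.

Assume now that $r$ is left-computable. Take $\eta=1/2$ and an integer $P$ with $1+1/P\le r<P$, so that $[1,r]$ satisfies (1).

*Construction.* Consider the pairs $(J,R)$ of natural numbers such that
$$R+H<r\,(d\,2^J-H). \tag{6}$$
They form an infinite recursively enumerable set. For each of them $R<dP\,2^J$, so we can write
$$R=\sum_{j=0}^Jv_j2^{J-j},\qquad v_0\in\{0,\dots,dP\},\quad v_1,\dots,v_J\in\{0,1\}.$$
Let $\mathcal M$ be a machine which prints the blocks $v_0\cdots v_J\#$ for all these pairs, one after another. We say that round $i$ of a word *prints* the label of $\hat q_i$, if that state has one.

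Take a word of $L_{\mathcal M}$ whose last round prints $\#$ and thereby ends a nonempty block of digits $v_0,\dots,v_J$. Let $h_0,\dots,h_J$ be the lengths of the fourth pulses in the rounds printing these digits. Put $D=CP+3H$ and $\theta_0=h_0$. For $j\ge1$, let $\theta_j$ be the integer in $[-D,D]$ congruent to $h_j-2h_{j-1}$ modulo $2D+1$.

Let $L_r$ consist of those words of this form which satisfy $h_0\le dP+1$, pass the tests $h_j-2h_{j-1}$ for $1\le j\le J$, and satisfy
$$d\,2^J\ \le\ \sum_{j=0}^J\theta_j2^{J-j}\ \le\ \sum_{j=0}^Jv_j2^{J-j}. \tag{7}$$
The middle sum telescopes:
$$\text{if }|h_j-2h_{j-1}|\le D\text{ for }1\le j\le J,\quad\text{then}\quad\sum_{j=0}^J\theta_j2^{J-j}=h_J. \tag{8}$$

*Regularity.* The tests and the $\theta_j$ only require residues of the current and previous $h_j$. Each inequality in (7) asks for the sign of a sum $\sum_j\epsilon_j2^{J-j}$, where the integers $\epsilon_j$ are bounded in absolute value by a constant $M$. An automaton computes the partial values $s_j=2s_{j-1}+\epsilon_j$ until $|s_j|>M$, after which the sign cannot change. It restarts these checks with each new block.

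Thus $L_r$ is regular, and leading zeros do not affect membership. Let $I$ be the instance given by Lemma 1.

*Solvability below $r$.* Let $1\le\rho<r$. For $J$ large enough, $R=\lceil\rho d\,2^J\rceil+1$ satisfies (6). Apply Lemma 5 up to the round in which $\mathcal M$ finishes printing the block of $(J,R)$. Give the fourth pulse duration $d\,2^j$ in the round printing the digit $v_j$ of this block, and duration $d$ in all other rounds.

For every clock with rate in $[1,\rho]$, we have
$$d\,2^j\le h_j\le\rho d\,2^j+1\qquad\text{and}\qquad|h_j-2h_{j-1}|\le3.$$
So $h_0\le dP+1$, the tests are passed, and (7) follows from (8).

*Unsolvability at $r$.* Suppose that a real schedule solves $I$ on $[1,r]$. Lemma 3(2) gives a coherent population with $G=[1,r]$. By Lemma 6, all its words follow the true run. They therefore end with the same block, printed in the same rounds, and its pair $(J,R)$ satisfies (6).

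Let $\pi_j$ be the nominal duration corresponding to $h_j$. Lemma 4 gives $|\pi_j-2\pi_{j-1}|\le C$. Every word of the population thus has
$$|h_j-2h_{j-1}|\le CP+3H=D.$$
By (7) and (8), every word has $d\,2^J\le h_J\le R$. At rate 1 this yields $\pi_J\ge d\,2^J-H$, and at rate $r$ it yields $r\pi_J\le R+H$. Together these inequalities contradict (6). ∎

Choosing a left-computable $r>1$ which is not computable gives the following.

**Corollary 1.** *There is a fixed knock-out instance for which it is undecidable, given a rational $\rho>1$, whether it is solvable on $[1,\rho]$.*

### 5.3 Two Regulators per Variable Suffice

The update functions produced by Lemma 1 may depend on many variables. Replacing them by circuits slows the network down, but a uniform slowdown is only a change of time scale.

**Proposition 1.** *Theorems 1 and 3 and Corollary 1 remain true for knock-out instances in which every update function depends on at most two variables.*

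*Proof.* Let $I$ be the instance built in Lemma 1 for a language $L$. Compute $\Delta(z,x)$ by a layered circuit with fan-in at most two, allowing copy gates. Let layer 0 hold the inputs and layer $k\ge1$ the outputs. Identify the outputs with the inputs $z$, turn every node into a variable, and update $x$ by $u$ as before.

The contents of layer $l<k$ determine an automaton state $z^l$, obtained by evaluating the remaining layers. One synchronous step acts by
$$(z^0,\dots,z^{k-1})\mapsto(\Delta(z^{k-1},u),z^0,\dots,z^{k-2}).$$
Start from the evaluation of the circuit on $(z_0,0)$, and take as the target that all $z^l$ are accepting. Call this instance $I'$. A word is in $L(I')$ exactly when, for each residue modulo $k$, its subword on the positions with that residue is in $L$.

Let $k\sigma$ denote $\sigma$ with all durations multiplied by $k$. The $k$ subwords read by $(\lambda,\varphi)$ under $k\sigma$ are the words read under $\sigma$ by the clocks
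$$\big(\lambda,\ (\varphi-i)/k\bmod1\big),\qquad0\le i<k.$$
As $\varphi$ varies, these cover all phases. So $k\sigma$ solves $I'$ on a set of rates if and only if $\sigma$ solves $I$ on it. Integer solutions of $I$ therefore give integer solutions of $I'$, and if $I$ has no real solution, neither has $I'$. This is all that the proofs above require. ∎

## 6 Two Decidable Variants

We now locate the source of undecidability by changing the assumptions on the clock. In this section $U$ is arbitrary, schedules are integer, and the methods are standard.

A *drifting clock* in $[1,\rho]$ is a sequence $(\psi_t)_{t\in\mathbb N}$ with $\psi_0\in[0,1)$ and $\psi_t-\psi_{t-1}\in[1,\rho]$. Under it, the network makes $\lfloor\psi_t\rfloor-\lfloor\psi_{t-1}\rfloor$ steps during the $t$-th time unit. An ordinary clock is the special case $\psi_t=\lambda t+\varphi$.

**Theorem 4.** *For integer schedules, the following hold.*

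1. *For every fixed nonempty finite set $\Lambda$ of positive rationals, SKEW-CONTROL$(\Lambda)$ is PSPACE-complete.*
2. *For every fixed rational $\rho>1$, deciding whether some schedule succeeds under all drifting clocks in $[1,\rho]$ is EXPSPACE-complete.*

*Proof.* *(1)* Let $b$ be a common denominator of the rates. For integer $t$, the number $\lfloor\lambda t+\varphi\rfloor$ depends on $\varphi$ only through $\lfloor b\varphi\rfloor$. So only $b$ clocks per rate matter. Guess the schedule one time unit at a time, storing $t\bmod b$ and one network state per clock. This takes polynomial space, and nondeterminism is removed by Savitch's theorem [16].

For hardness, start from reachability in synchronous Boolean networks, which is PSPACE-hard [2, 15]. Take $U=\emptyset$ and make the target states stable. A sufficiently long schedule then succeeds if and only if the target is reachable.

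*(2) Upper bound.* Let $b$ be the denominator of $\rho$. Replacing each $\psi_t$ by $\lfloor b\psi_t\rfloor/b$ preserves both the constraints and the integer parts. A network with a drifting clock is therefore a nondeterministic automaton on $S_X\times\mathbb Z/b\mathbb Z$. Guess the schedule while storing the set of possible states, and accept when all of them lie in the target. This takes exponential space, and we apply Savitch's theorem again.

*Lower bound.* We use corridor tiling, which is EXPSPACE-complete [10]. Its input consists of tiles, horizontal and vertical compatibility relations, a first and a last tile, and $n$ in unary. The question is whether a rectangle of width $2^n$ and some height can be tiled accordingly.

Let the controls encode pairs consisting of a tile and a bit. The network treats each maximal block of equal controls as one tile. It rejects invalid codes and blocks shorter than $a=\lceil1/(\rho-1)\rceil$. With an $n$-bit counter, it checks that the tiles form complete rows and respect all constraints other than the vertical ones. With a second counter, it checks the vertical constraint between the first block of odd length and the block $2^n$ places later, if these exist. This instance has polynomial size.

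Given a tiling, list its tiles with alternating bits, each for $a$ time units. This schedule succeeds under every drifting clock.

Conversely, take a successful schedule. All drifting clocks see the same sequence of tiles. The clock $\psi_t=t$ shows that the non-vertical constraints hold and that each block has a duration $l\ge a$. Running at rate $1$ or at rate $1+1/l\le\rho$ during such a block gives $l$ or $l+1$ steps, and keeps $\psi$ integral at the ends of the blocks. A drifting clock can therefore make any chosen block the first one of odd length. Hence all vertical constraints hold. ∎

## 7 Conclusion and Discussion

### 7.1 The Role of the Time Scale

For integer schedules and a fixed rational $\rho>1$, the results compare as follows.

| What the master knows about the rate | Sequential controllability |
|---|---|
| It equals 1 | PSPACE-complete [2] |
| It is constant, in a fixed finite set of rationals | PSPACE-complete |
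| It may vary in $[1,\rho]$ | EXPSPACE-complete |
| It is constant, in $[1,\rho]$ | RE-complete |

One lesson drawn in [2] is that sequential control is no harder than reachability. That conclusion does not survive an arbitrarily small constant error in the time scale. A constant rate correlates the step counts of arbitrarily distant pulses, and Lemma 4 turns this correlation into an equality test.

Allowing the rate to vary strengthens the adversary but restores decidability. A schedule which withstands drift also withstands constant skew, so Theorem 4(2) provides a decidable sufficient condition for the undecidable problem.

### 7.2 Open Questions

Theorem 2 assumes slow schedules. Lemma 3(2) does not remove this assumption, because it needs *all* clocks to read clean words. We do not know whether the success probability can be approximated when the master may switch arbitrarily fast and sacrifice some of the clocks.

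We have treated finite rational sets of rates and intervals. A classification of other sets of rates remains to be found. It would also be useful to identify biologically meaningful classes of networks whose tolerance is computable. By Proposition 1, bounding the number of regulators by two is not enough.
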